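\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remarkk}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\DD}{\mathbb D}
\newcommand{\calF}{\mathcal F}
\newcommand{\al}{\alpha}
\newcommand{\ka}{\kappa}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title[Brenier maps in infinite dimension]{Brenier maps for pinched log-concave measures in infinite dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
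\subjclass{Primary 60B11, 49Q22; Secondary 60H07, 28C20}
\keywords{super log-concave measures, measure transport, Caffarelli's theorem, singular measures, Wiener space}

\begin{abstract}
Call a probability on $\R^\N$ pinched if the potentials of its finite dimensional marginals have Hessians between two fixed positive multiples of the identity. We prove that, for any two pinched measures, the Brenier maps between their marginals converge along a subsequence to an invertible transport map, which is cyclically monotone and bi-Lipschitz along $\ell^2$. The measures may be mutually singular and at infinite Wasserstein distance, and no symmetry, product structure or locality is assumed. In particular every super log-concave measure, after an arbitrarily short Ornstein--Uhlenbeck regularization, is the image of the Wiener measure under such a map. A cyclically monotone limit also exists for every target at finite distance from a pinched measure. The main tool is a dimension-free commutator inequality for the Hessian of the Brenier potential.
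\end{abstract}

\maketitle

\section{Introduction}
\noindent
Brenier's theorem \cite{Bre} transports one probability density on $\R^n$ to another by the gradient of a convex function. Caffarelli \cite{Caf} found that this map is a contraction when the source is Gaussian and the target is more log-concave than the source. Feyel and \"Ust\"unel extended both results to the Wiener space, for targets at finite Wasserstein distance from the Wiener measure (cf.\ \cite{FU1,FU2}, and \cite{BK} for the regularity). In \cite{FU3} they introduced the super log-concave measures in infinite dimension. These are typically singular to the Wiener measure and at infinite distance from it, so that there is no cost left to minimize. Accordingly, Caffarelli's theorem is applied in \cite{FU3} to the finite dimensional marginals, and what passes to the limit is the logarithmic Sobolev inequality. Here we ask whether the map itself passes to the limit.

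Transport at infinite cost was posed as a general problem by Kolesnikov and Zaev \cite[Problem 1.3]{KZ1}. Apart from the linear Gaussian case, the solutions known to us require either densities with respect to product measures, or a symmetry, such as stationarity or exchangeability, which provides a finite cost per coordinate (cf.\ \cite{KZ1,KZ2,RS}). Triangular maps \cite{BKM} and the Brownian transport map \cite{MS} are not gradients. Dimension-free stability estimates for Brenier potentials (cf.\ \cite{LM}) need a finite distance between the targets. Nor is Caffarelli's bound sufficient: uniformly Lipschitz functions of infinitely many variables need not have a convergent subsequence, because their dependence can escape to ever more distant coordinates.

We show that this escape does not occur for \emph{pinched} measures, that is, for super log-concave measures whose potentials also have Hessians bounded from above. This class contains the Ornstein--Uhlenbeck regularizations of all the super log-concave measures, as well as massless and long range Gibbs fields. We begin in finite dimension, where we bound the commutator of any matrix with the derivative of the Brenier map by its commutators with the Hessians of the two potentials (Theorem \ref{comm}). The latter are measured in $L^q$ with $q$ finite. This matters, because a martingale argument shows that the Hessians of any pinched measure almost commute, in $L^q$, with suitable slowly varying diagonal matrices. It follows that the Brenier maps between the marginals of two pinched measures are relatively compact, and that each limit is an invertible, cyclically monotone transport which satisfies Caffarelli's bounds (Theorem \ref{main}). Such a limit defines a renormalized cost. For this cost we solve the Monge problem at finite distance (Theorem \ref{pert}), and we deduce that our maps are strictly optimal against summable modifications. Finally we turn to the Wiener measure, for which we also obtain second order regularity and the differentiated Monge--Amp\`ere equation.

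Two questions are left open. We do not prove that the limit is independent of the subsequence, and we do not treat the super log-concave measures which are at infinite distance from every pinched one.

\section{Preliminaries and notations}
\noindent
We work on $E=\R^\N$ with the Hilbert space $H=\ell^2$ and its canonical basis $(e_i)$. The setting of \cite{FU3}, a Fr\'echet space with a rigged Hilbert space, reduces to this one by taking coordinates. We denote by $\pi_n$ the projection onto $H_n=\R^n$, by $\calF_n$ the sigma algebra it generates, and we put $\pi_n^\bot=I-\pi_n$. The marginal $\pi_n\rho$ of a measure $\rho$ is written $\rho_n$. Functions on $\R^n$ are regarded as functions on $E$, and $n\times n$ matrices as operators on $H$ which vanish on $H_n^\bot$. The set of finitely supported rational sequences is $D$. We write $|\cdot|$ for the Euclidean and Hilbert--Schmidt norms, with $|x|=\infty$ if $x\in E\setminus H$, and $\|\cdot\|$ for the operator norm. The $L^q$-norm of a matrix valued function is that of its operator norm, and $[K,A]=KA-AK$.

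Following \cite{FU3}, a probability $\rho$ on $\R^n$ is $\al$-super log-concave ($\al$-s.l.c.) if $e^{\al|x|^2/2}\rho(dx)$ is log-concave, and a probability on $E$ is $\al$-s.l.c.\ if all its marginals are. We always take $\al>0$.

\begin{definition}
Let $0<\al\le\beta<\infty$. A probability $e^{-V}dx$ on $\R^n$ is $(\al,\beta)$-\emph{pinched} if $V-\frac\al2|x|^2$ and $\frac\beta2|x|^2-V$ are convex. A probability on $E$ is $(\al,\beta)$-pinched if all its marginals are.
\end{definition}

\noindent
Thus $\nabla V$ is Lipschitz and $\al I\le\nabla^2V\le\beta I$ almost everywhere. The Wasserstein distance on $E$ is given by $d_H(\nu,\rho)^2=\inf\EE|Y-Y'|^2$, the infimum being over all couplings. An $\al$-s.l.c.\ probability on $\R^n$ satisfies the Poincar\'e and Talagrand inequalities (cf.\ \cite{Vil})
\begin{equation}\label{PT}
\Var_\rho f\le\frac1\al\int|\nabla f|^2d\rho,\qquad d_H(\nu,\rho)^2\le\frac2\al\Ent(\nu|\rho),
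\end{equation}
where $\Ent$ is the relative entropy. The second inequality extends to $E$ by lower semicontinuity.

We use Caffarelli's theorem in the following form (cf.\ \cite{Caf,Kol1,CP}). If $\mu$ is $(\al_0,\beta_0)$-pinched and $\rho$ is $\al_1$-s.l.c.\ on $\R^n$, then the Brenier map $\nabla\Phi$ from $\mu$ to $\rho$ is $\sqrt{\beta_0/\al_1}$-Lipschitz. If $\rho$ is $(\al_1,\beta_1)$-pinched, this applies also to the inverse map, so that
\begin{equation}\label{caf}
\sqrt{\al_0/\beta_1}\;I\le\nabla^2\Phi\le\sqrt{\beta_0/\al_1}\;I .
\end{equation}
If moreover both densities are smooth, so is $\Phi$ (cf.\ \cite{CF}).

A set $\Gamma\subset E\times E$ is called $H$-\emph{cyclically monotone} if, for any points $(x_j,y_j)\in\Gamma$, $0\le j\le k$, with $x_j-x_0\in H$, we have $y_j-y_0\in H$ and
$$
\sum_{j=0}^k\la y_j-y_0,x_{j+1}-x_j\ra\le0,\qquad x_{k+1}=x_0 .
$$
A map has this property if its graph over some set of full measure has it.

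\section{A commutator inequality in finite dimension}
\noindent
In this section $\mu=e^{-U}dx$ and $\rho=e^{-V}dx$ are $(\al,\beta)$-pinched probabilities on $\R^n$, and $T=\nabla\Phi$ is the Brenier map from $\mu$ to $\rho$. We put
$$
A=\nabla^2\Phi,\qquad \ka=\sqrt{\beta/\al},\qquad p=1+\frac1{2\ka^2},\qquad q=\frac{2p}{p-1}=2+4\ka^2 .
$$
By (\ref{caf}), $\ka^{-1}I\le A\le\ka I$. We abbreviate $U''=\nabla^2U(x)$ and $V''=\nabla^2V(T(x))$.

Suppose first that $U$ and $V$ are smooth, and consider the operator
$$
Lf=\tr(A^{-1}\nabla^2f)-\la\nabla V(T),\nabla f\ra
$$
studied by Kolesnikov \cite{Kol2}. Differentiating the equation $\log\det A=V(T)-U$ once, we find $Lf=e^U\operatorname{div}(e^{-U}A^{-1}\nabla f)$, so $L$ is symmetric with respect to $\mu$. Differentiating it twice, we find
\begin{equation}\label{ric}
LA=Q+AV''A-U'',\qquad Q_{kl}=\tr(A^{-1}\partial_kA\,A^{-1}\partial_lA).
\end{equation}
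Let $X$ be the diffusion with generator $L$ and initial law $\mu$:
$$
dX=-\nabla V(T(X))\,dt+dM,\qquad d\la M^j,M^k\ra=2A^{-1}_{jk}(X)\,dt .
$$
Its coefficients are smooth with at most linear growth, so it is well defined for all times. It is stationary, since $\int Lf\,d\mu=0$ for $f\in C_c^\infty$ (cf.\ \cite[Theorem 4.9.17]{EK}). Below, $A$, $U''$ and $V''$ are evaluated at $X_t$.

The next lemma treats (\ref{ric}) as a stochastic Riccati equation in the sense of Bismut \cite{Bis} and gives its Hamiltonian system. We were led to it by combining the proof of Caffarelli's theorem due to Chewi and Pooladian \cite{CP} with the covariance representation of Helffer and Sj\"ostrand \cite{HS}.

\begin{lemma}\label{ham}
Assume that $U$ and $V$ are smooth. For each $h\in\R^n$ there are continuous adapted processes $\xi,\zeta$ with values in $\R^n$, and $Z$ with matrix values, such that $\xi_0=h$, $\zeta=A\xi$ and
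\begin{equation}\label{sys}
d\xi=-V''\zeta\,dt+Z\,dM,\qquad d\zeta=-U''\xi\,dt-ZA\,dM .
\end{equation}
Moreover, for every bounded stopping time $\tau$,
\begin{equation}\label{mom}
\EE\big[(e^{2\al\tau}\la\xi_\tau,\zeta_\tau\ra)^p\big]\le(\ka|h|^2)^p .
\end{equation}
\end{lemma}

\begin{proof}
Write $\partial_\xi A=\sum_k\xi_k\partial_kA$. Since $A>0$, the equation
\begin{equation}\label{syl}
AZ+ZA=-\partial_\xi A
\end{equation}
has a unique solution $Z(x,\xi)$, which is symmetric, smooth in $x$ and linear in $\xi$. Let $\xi$ solve the linear equation $d\xi=-V''A\xi\,dt+Z(X,\xi)\,dM$ with $\xi_0=h$, and put $\zeta=A\xi$.

We apply It\^o's formula to $\zeta$. By the symmetry of $\nabla^3\Phi$, its martingale part is $(\partial_\xi A+AZ)\,dM=-ZA\,dM$. The covariation of $A(X)$ and $\xi$ contributes to the $l$-th component of its drift the term
$$
2\tr(\partial_lA\,A^{-1}Z)=\tr\big(\partial_lA\,(A^{-1}Z+ZA^{-1})\big)=-(Q\xi)_l ,
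$$
where we have used (\ref{syl}). By (\ref{ric}) the whole drift is $(LA)\xi-AV''A\xi-Q\xi=-U''\xi$. This proves (\ref{sys}).

For (\ref{mom}) we may assume $h\neq0$. Then $\xi$ never vanishes, its equation being linear, and $w=\la\xi,\zeta\ra>0$. From (\ref{sys}),
$$
dw=-\big(\la V''\zeta,\zeta\ra+\la U''\xi,\xi\ra+2|Z|^2\big)dt+\la Z\zeta-AZ\xi,dM\ra .
$$
The first two terms in the bracket add up to at least $2\al w$. We also have
\begin{equation}\label{norms}
|\xi|^2\le\ka w,\qquad|\zeta|^2\le\ka w .
\end{equation}
Hence $|A^{-1/2}Z\zeta|$ and $|A^{1/2}Z\xi|$ are both at most $\ka|Z|\sqrt w$, and $d\la w\ra\le8\ka^2w|Z|^2dt$. The drift of $w^p$ is therefore at most
$$
pw^{p-1}\big(-2\al w-2|Z|^2+4\ka^2(p-1)|Z|^2\big)=-2\al p\,w^p .
$$
So $(e^{2\al t}w_t)^p$ is a positive local supermartingale. As $w_0\le\ka|h|^2$, we get (\ref{mom}).
\end{proof}

\noindent
In (\ref{sys}) the matrix $A$ acts only on the noise, to the right of $Z$. Consequently the martingale terms keep their form when the system is multiplied on the left by a constant matrix. This gives the following estimate, in which smoothness is no longer assumed.

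\begin{thm}\label{comm}
Let $\mu=e^{-U}dx$ and $\rho=e^{-V}dx$ be $(\al,\beta)$-pinched probabilities on $\R^n$, and let $q=2+4\beta/\al$. For every real $n\times n$ matrix $K$ and every $h\in\R^n$,
$$
\big\|[K,\nabla^2\Phi]h\big\|_{L^2(\mu)}\le\frac{2\beta}{\al^2}\Big(\big\|[K,\nabla^2U]\big\|_{L^q(\mu)}+\big\|[K,\nabla^2V]\big\|_{L^q(\rho)}\Big)|h| .
$$
\end{thm}

\begin{proof}
Denote the two norms on the right by $c_U$ and $c_V$, and assume first that $U,V$ are smooth. Apply Lemma \ref{ham} to $h$ and to $Kh$, with the same diffusion $X$, and define
$$
\bar\xi=K\xi^h-\xi^{Kh},\qquad\bar\zeta=K\zeta^h-\zeta^{Kh},\qquad\bar Z=KZ^h-Z^{Kh}.
$$
Then $\bar\xi_0=0$ and $\bar\zeta_0=[K,A(X_0)]h$. With $r=[K,V'']\zeta^h$ and $s=[K,U'']\xi^h$ we have
\begin{equation}\label{sys2}
d\bar\xi=-(V''\bar\zeta+r)\,dt+\bar Z\,dM,\qquad d\bar\zeta=-(U''\bar\xi+s)\,dt-\bar ZA\,dM .
\end{equation}
The laws of $X_t$ and $T(X_t)$ are $\mu$ and $\rho$. So (\ref{mom}), (\ref{norms}) and H\"older's inequality give $\EE(|r_t|^2+|s_t|^2)\le\ka^2e^{-2\al t}(c_U^2+c_V^2)|h|^2$, and
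\begin{equation}\label{R}
R:=\EE\int_0^\infty(|r|^2+|s|^2)\,dt\le\frac{\beta}{2\al^2}(c_U^2+c_V^2)|h|^2 .
\end{equation}
The covariation term in $d\la\bar\xi,\bar\zeta\ra$ is $-2\tr(\bar ZA^{-1}A\bar Z^{\top})dt=-2|\bar Z|^2dt$. Hence the drift of $\la\bar\xi,\bar\zeta\ra$ is
\begin{multline*}
-\la V''\bar\zeta+r,\bar\zeta\ra-\la U''\bar\xi+s,\bar\xi\ra-2|\bar Z|^2\\
\le-\frac\al2(|\bar\xi|^2+|\bar\zeta|^2)-2|\bar Z|^2+\frac1{2\al}(|r|^2+|s|^2).
\end{multline*}
Take expectations at bounded localizing times $\tau_k\uparrow\infty$. By (\ref{mom}), (\ref{norms}) and H\"older's inequality, $\EE|\la\bar\xi_{\tau_k},\bar\zeta_{\tau_k}\ra|$ is at most a constant times $\|e^{-2\al\tau_k}\|_{L^{q/2}}$, which tends to zero. Since $\bar\xi_0=0$, we obtain
\begin{equation}\label{energy}
\EE\int_0^\infty(|\bar\xi|^2+|\bar\zeta|^2)\,dt\le\frac R{\al^2},\qquad\EE\int_0^\infty|\bar Z|^2dt<\infty .
\end{equation}
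In particular the stochastic integrals in (\ref{sys2}) are square integrable martingales. It\^o's formula for $e^{-\beta t}\bar\zeta_t$ now yields
$$
\bar\zeta_0=\EE\Big[\int_0^\infty e^{-\beta t}(\beta\bar\zeta+U''\bar\xi+s)\,dt\,\Big|\,X_0\Big].
$$
By the Cauchy--Schwarz inequality and (\ref{energy}),
$$
\EE|\bar\zeta_0|^2\le\frac3{2\beta}\Big(\frac{\beta^2}{\al^2}+1\Big)R\le\frac{3\beta}{\al^2}R ,
$$
and (\ref{R}) gives the claim.

In the general case, convolve $U$ and $V$ with an even mollifier of compact support and normalize. The new potentials are $(\al,\beta)$-pinched and converge uniformly to $U$ and $V$, while their Hessians converge boundedly almost everywhere. Thus $c_U$ and $c_V$ converge. The new Brenier maps are uniformly Lipschitz and, by the stability of optimal plans, they converge locally uniformly to $T$. Their derivatives then converge weakly in $L^2(\mu)$, and we conclude by lower semicontinuity.
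\end{proof}

\section{Transport in infinite dimension}
\noindent
Here are two sources of pinched measures on $E$.

\begin{example}\label{ou}
Let $Y$ have an $\al$-s.l.c.\ law and let $G$ be an independent sequence of independent standard Gaussian variables. For $t>0$, the law of $e^{-t}Y+\sqrt{1-e^{-2t}}\,G$ is $(\al_t,\beta_t)$-pinched, where
$$
\al_t^{-1}=e^{-2t}\al^{-1}+1-e^{-2t},\qquad\beta_t^{-1}=1-e^{-2t}.
$$
The lower bound follows from \cite[Lemma 3]{FU3}. The upper bound holds because each marginal density, multiplied by $e^{\beta_t|x|^2/2}$, is a Laplace transform and hence log-convex.
\end{example}

\begin{example}
Pinching is preserved by taking marginals (by Pr\'ekopa's theorem and (\ref{cov}) below) and by weak limits. Hence every weak limit of $(\al,\beta)$-pinched measures on $\R^N$, $N\to\infty$, is pinched. This covers the energies $\frac12\la Jx,x\ra+\sum_iu_i(x_i)$, where $J\ge\al I$ is any bounded operator and $0\le u_i''\le C$. It also covers the massless energies $\sum_eu_e(\nabla_e\phi)$ on an infinite, connected, locally finite graph, where $\al\le u_e''\le\beta$. In that case $H$ is the Dirichlet space, with the basis obtained by orthonormalizing the indicators of the vertices.
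\end{example}

\noindent
The following lemma takes the place of any assumption of locality.

\begin{lemma}\label{hess}
Let $\rho$ be $(\al,\beta)$-pinched on $E$, with $\rho_n=e^{-V_n}dx$. Then $\rho$ is quasi-invariant under the translations by $H$. For each finitely supported $h$, the sequence $\partial_hV_n$ converges in $L^2(\rho)$, and $\nabla^2V_n\,h$ converges strongly in $L^2(\rho;H)$.
\end{lemma}

\begin{proof}
Expectations are taken under $\rho$. Let $h\in H$. Since $\EE\nabla V_n=0$, the translate of $\rho_n$ by $\pi_nh$ has relative entropy $\EE[V_n(\cdot+h)-V_n]\le\beta|h|^2/2$. The corresponding densities form a uniformly integrable martingale, which proves the first claim.

Now let $h\in H_m$ and put $v_n=\partial_hV_n$ for $n\ge m$. We have $\EE[\partial_hg]=\EE[gv_n]$ for Lipschitz $g$ on $\R^n$. Hence $(v_n)$ is a martingale, and $\EE v_n^2=\EE\la\nabla^2V_nh,h\ra\le\beta|h|^2$. It converges in $L^2$ to some $v_\infty$. Applying the same formula to $gv_n$, with $g\in C_c^\infty(\R^m)$, we get
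$$
\EE[g\la\nabla^2V_nh,h\ra]=\EE[gv_n^2]-\EE[v_n\partial_hg].
$$
The last term does not depend on $n\ge m$. Therefore the matrix
$$
R_{m,n}=\pi_m\EE[\nabla^2V_n|\calF_m]\pi_m-\nabla^2V_m
$$
satisfies
\begin{equation}\label{cov}
\la R_{m,n}h,h\ra=\EE[(v_n-v_m)^2|\calF_m].
\end{equation}
This holds for every $h\in H_m$, so $0\le R_{m,n}\le\beta I$ almost surely. Consequently $\EE|R_{m,n}h|^2\le\beta\,\EE(v_n-v_m)^2$.

Fix $h$, and let $u$ be a weak limit point of the bounded sequence $\nabla^2V_nh$ in $L^2(\rho;H)$. Letting $n\to\infty$ along the corresponding subsequence, we get, for all large $m$,
$$
\EE\big|\pi_m\EE[u|\calF_m]-\nabla^2V_mh\big|^2\le\beta\,\EE(v_\infty-v_m)^2 .
$$
The right side tends to zero, and $\pi_m\EE[u|\calF_m]\to u$ strongly. Hence $\nabla^2V_mh\to u$ strongly.
\end{proof}

\noindent
In the rest of this section $\mu$ is $(\al_0,\beta_0)$-pinched and $\rho$ is $(\al_1,\beta_1)$-pinched on $E$, with marginals $e^{-U_n}dx$ and $e^{-V_n}dx$. Let $T_n=\nabla\Phi_n$ be the Brenier map from $\mu_n$ to $\rho_n$, with coordinates $T_n^i$. Its inverse is $S_n=\nabla\Psi_n$, where $\Psi_n$ is the Legendre transform of $\Phi_n$. We put
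$$
a=\sqrt{\al_0/\beta_1},\qquad b=\sqrt{\beta_0/\al_1}.
$$
The matrix $K$ in the next proof is modelled on the quasicentral approximate units of operator theory (cf.\ \cite{Arv}).

\begin{lemma}\label{tight}
For every $i$, we have $\displaystyle\lim_{m\to\infty}\sup_n\int|\pi_m^\bot\nabla T_n^i|^2d\mu=0$.
\end{lemma}

\begin{proof}
Let $\al=\min(\al_0,\al_1)$, $\beta=\max(\beta_0,\beta_1)$ and $q=2+4\beta/\al$. For fixed $m$,
$$
\|\pi_{m'}^\bot\nabla^2V_n\pi_m\|^2\le\min\Big(\beta^2,\sum_{j\le m}|\pi_{m'}^\bot\nabla^2V_ne_j|^2\Big).
$$
By Lemma \ref{hess}, each sequence $(\nabla^2V_ne_j)_n$ is relatively compact in $L^2(\rho;H)$. So $\pi_{m'}^\bot\nabla^2V_n\pi_m\to0$ in $L^q(\rho)$ as $m'\to\infty$, uniformly in $n$. The same holds for $U_n$ and $\mu$.

Given $N\ge2$, we can thus choose $i\le m_0<m_1<\dots<m_{N-1}$ so that, for all $n$ and all $k\le N-2$,
$$
\|\pi_{m_{k+1}}^\bot\nabla^2U_n\pi_{m_k}\|_{L^q(\mu)}+\|\pi_{m_{k+1}}^\bot\nabla^2V_n\pi_{m_k}\|_{L^q(\rho)}\le(N+1)^{-3}.
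$$
Let $P_0=\pi_{m_0}$, $P_k=\pi_{m_k}-\pi_{m_{k-1}}$ for $0<k<N$, and $P_N=\pi_{m_{N-1}}^\bot$. With $K=\sum_k\frac kNP_k$ we have
$$
[K,\nabla^2V_n]=\sum_{j,k}\frac{j-k}N\,P_j\nabla^2V_nP_k .
$$
The terms with $j-k=1$ have mutually orthogonal domains and ranges, so their sum has norm at most $\beta/N$. The same is true for $j-k=-1$. Each of the other terms has $L^q$-norm at most $(N+1)^{-3}$. Hence $\|[K,\nabla^2V_n]\|_{L^q(\rho)}\le(2\beta+1)/N$, and likewise for $U_n$.

Since $K$ is diagonal, Theorem \ref{comm} applies to its restriction to $H_n$. As $Ke_i=0$, we have $[K,\nabla^2\Phi_n]e_i=K\nabla T_n^i$. Therefore, for all $n$,
$$
\|P_N\nabla T_n^i\|_{L^2(\mu)}\le\|K\nabla T_n^i\|_{L^2(\mu)}\le\frac{4\beta(2\beta+1)}{\al^2N},
$$
and $N$ is arbitrary.
\end{proof}

\noindent
We can now prove the main result. A set is called $H$-invariant if it is stable under the translations by $H$.

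\begin{thm}\label{main}
Let $\mu$ be $(\al_0,\beta_0)$-pinched and $\rho$ be $(\al_1,\beta_1)$-pinched on $E$. Every subsequence of the integers has a further subsequence along which, for all $i$,
$$
T_n^i\to T^i\ \text{ in }L^2(\mu),\qquad S_n^i\to S^i\ \text{ in }L^2(\rho).
$$
Any such limit satisfies $T\mu=\rho$. Moreover, for suitable versions of $T$ and $S$, there are $H$-invariant Borel sets $\Omega,\Omega'$ with $\mu(\Omega)=\rho(\Omega')=1$ such that:
\begin{enumerate}
\item $T$ is a bijection from $\Omega$ onto $\Omega'$, with inverse $S$.
\item For each $x\in\Omega$ there is a $C^1$ function $\vp_x$ on $H$ such that $\vp_x(0)=0$, the functions $\vp_x-\frac a2|\cdot|^2$ and $\frac b2|\cdot|^2-\vp_x$ are convex, and
$$
T(x+h)-T(x)=\nabla\vp_x(h),\qquad h\in H .
$$
\end{enumerate}
In particular $T$ is $H$-cyclically monotone, it maps $x+H$ onto $T(x)+H$, and
$$
a|h|\le|T(x+h)-T(x)|\le b|h|,\qquad x\in\Omega,\ h\in H .
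$$
\end{thm}

\begin{proof}
Fix $i\le m$ and let $g_n=\EE_\mu[T_n^i|\calF_m]$ for $n>m$. Given $\calF_m$, the law of $(x_{m+1},\dots,x_n)$ is $\al_0$-s.l.c., so (\ref{PT}) gives
\begin{equation}\label{cp}
\int|T_n^i-g_n|^2d\mu\le\frac1{\al_0}\int|\pi_m^\bot\nabla T_n^i|^2d\mu .
\end{equation}
For $h\in H_m$ we have
$$
\partial_hg_n=\EE_\mu[\partial_hT_n^i|\calF_m]-\Cov_\mu(T_n^i,\partial_hU_n|\calF_m).
$$
The function $T_n^i$ is $b$-Lipschitz and $\partial_hU_n$ is $\beta_0|h|$-Lipschitz. Using (\ref{PT}) again, we see that $g_n$ is $b(1+\beta_0/\al_0)$-Lipschitz on $\R^m$. All the $g_n$ have the same mean. By Ascoli's theorem and dominated convergence, they form a relatively compact set in $L^2(\mu)$. By (\ref{cp}) and Lemma \ref{tight}, the sequence $(T_n^i)_n$ is then totally bounded in $L^2(\mu)$. The hypotheses being symmetric, the same is true of $(S_n^i)_n$ in $L^2(\rho)$, and a diagonal argument gives the first claim.

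For $m\le n$, the law of $(\pi_mx,\pi_mT_nx)$ under $\mu$ equals that of $(\pi_mS_ny,\pi_my)$ under $\rho$. In the limit, $(x,Tx)$ and $(Sy,y)$ have the same law. So $T\mu=\rho$ and $S\circ T=I$ almost surely.

Pass to a subsequence along which the convergence is almost sure, and define $T$ and $S$ as the coordinatewise limits wherever these exist. Let $\Omega_0$ be the set of $x$ for which $T_n(x+h)$ converges for all $h\in D$. It has full measure by quasi-invariance. As the $T_n$ are $b$-Lipschitz along $H$, the convergence extends to all $h\in H$, so $\Omega_0$ is $H$-invariant. For $x\in\Omega_0$ put
$$
\vp_x^n(h)=\Phi_n(x+h)-\Phi_n(x)-\la T_n(x),h\ra .
$$
The gradients $\nabla\vp_x^n(h)=T_n(x+h)-T_n(x)$ are $b$-Lipschitz in $h$ and converge coordinatewise. Hence they converge weakly in $H$, and their limit $T(x+h)-T(x)$ is $b$-Lipschitz in $h$. Integrating along segments, we find that $\vp_x^n$ converges pointwise to a $C^1$ function $\vp_x$ with this gradient. By (\ref{caf}), the functions $\vp_x^n-\frac a2|\pi_n\cdot|^2$ and $\frac b2|\cdot|^2-\vp_x^n$ are convex, and (2) follows. The cyclical monotonicity and the two-sided bound are consequences of (2). For $d\in H$, the minimizer $h$ of $\vp_x-\la d,\cdot\ra$ satisfies $T(x+h)=T(x)+d$, so $T$ maps $x+H$ onto $T(x)+H$.

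Define $\Omega_0'$, $\psi_y^n$ and $\psi_y$ in the same way from $S_n$ and $\Psi_n$. Let $\Omega$ be the set of $x\in\Omega_0$ such that $T(x)\in\Omega_0'$ and $S(T(x+h))=x+h$ for all $h\in D$. It has full measure by quasi-invariance, and it is $H$-invariant by continuity in $h$. Finally,
$$
\Omega'=T(\Omega)=\{y\in\Omega_0':S(y)\in\Omega,\ T(S(y))=y\}
$$
is Borel, $H$-invariant and of full measure.
\end{proof}

\begin{remarkk}
The lower bound on the Hessians cannot be replaced by mere convexity. Let $\mu$ be the standard Gaussian measure, and let $\rho$ be the law of $(G_0+G_i)_{i\ge1}$, with independent standard Gaussian $G_i$. Then $0\le\nabla^2V_n\le I$ and
$$
T_n^1(x)=x_1+\frac{\sqrt{n+1}-1}{n}\sum_{j\le n}x_j .
$$
This has variance $2$ and converges weakly to $x_1$, so no subsequence converges strongly.

It is also essential that the $\rho_n$ are marginals of one measure. The matrices $I+\frac12(e_1\otimes e_n+e_n\otimes e_1)$ are Brenier maps from $\mu_n$ to uniformly pinched measures which converge weakly to $\mu$. Their first coordinates $x_1+\frac12x_n$ have no strongly convergent subsequence.
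\end{remarkk}

\noindent
From now on we fix a limit $T$, and $n$ runs through the subsequence used in the above proof. For $x\in\Omega$ and $y\in E$ define the \emph{renormalized cost}
\begin{equation}\label{cost}
c(x,y)=\sup_{k\in D}\big\{\la k,y-T(x)\ra-\vp_x(k)\big\}.
\end{equation}
By Theorem \ref{main},
$$
\frac1{2b}|y-T(x)|^2\le c(x,y)\le\frac1{2a}|y-T(x)|^2 .
$$
When $\mu=\rho$ we have $T=I$ and $c(x,y)=\frac12|x-y|^2$. For the Wiener measure, the next theorem then reduces to the existence and uniqueness result of \cite{FU1} for absolutely continuous sources.

\begin{thm}\label{pert}
Let $\mu,\rho,T$ be as in Theorem \ref{main}. Let $\mu'\ll\mu$ and $\nu$ be probabilities on $E$ with $d_H(T\mu',\nu)<\infty$; this holds if $\Ent(\mu'|\mu)$ and $\Ent(\nu|\rho)$ are finite.
\begin{enumerate}
\item Exactly one coupling of $\mu'$ and $\nu$ minimizes the integral of $c$. It is carried by the graph of an $H$-cyclically monotone map $T'$, and $T'-T\in L^2(\mu';H)$. If $\nu\ll\rho$, then $T'$ is almost surely invertible.
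\item If $\mu'=\mu$, the Brenier maps $T_n'$ from $\mu_n$ to $\nu_n$ converge to $T'$ along the chosen subsequence, coordinatewise in $L^2(\mu)$.
\end{enumerate}
\end{thm}

\begin{proof}
The sufficiency of the entropy condition follows from (\ref{PT}), the triangle inequality and $\Ent(T\mu'|\rho)=\Ent(\mu'|\mu)$.

Give $\Omega$ a finer Polish topology, with the same Borel sets, for which the countably many functions $T^i$ and $x\mapsto\vp_x(k)$, $k\in D$, are continuous (cf.\ \cite[Section 13]{Kec}). Then $c$ is nonnegative and lower semicontinuous on $\Omega\times E$, and the minimal cost is finite. For such a cost a minimizer exists, and every minimizer is carried by a $c$-cyclically monotone Borel set $\Gamma\subset\{c<\infty\}$ (cf.\ \cite[Section 6.1]{AGS}). We may take $\Gamma$ $\sigma$-compact.

We have $\vp_{x+h}(k)=\vp_x(h+k)-\vp_x(h)-\la\nabla\vp_x(h),k\ra$. If $y-T(x)\in H$, the supremum in (\ref{cost}) may be taken over $H$, and so
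$$
c(x+h,y)=c(x,y)+\vp_x(h)-\la h,y-T(x)\ra,\qquad h\in H .
$$
The first two terms cancel in cyclic sums. Hence $\Gamma$ is $H$-cyclically monotone.

In particular, if $(x,y)$ and $(x+te_i,y')$ belong to $\Gamma$, then $t(y_i'-y_i)\ge0$. Let $B_i$ be the Borel set of those $x$ above which $\Gamma$ has two points with different $i$-th coordinates. By this monotonicity, $B_i$ meets each line parallel to $e_i$ in a countable set. Fubini's theorem gives $\int\mu(B_i+te_i)\,dt=0$, so $\mu(B_i)=0$ by quasi-invariance. Thus every minimizer is carried by a graph. Applying this to the average of two minimizers, we get uniqueness.

If $(x,y)$ and $(x',y+te_i)$ belong to $\Gamma$, then $T(x')-T(x)\in H$. Hence $x'-x\in H$ and $t(x_i'-x_i)\ge0$. When $\nu\ll\rho$, the same argument shows that $x$ is almost surely a function of $y$. This proves (1).

For (2), put
$$
c_n(x,y)=\Phi_n(x)+\Psi_n(y)-\la\pi_nx,\pi_ny\ra=\sup_{k\in H_n}\big\{\la k,y-T_n(x)\ra-\vp_x^n(k)\big\}.
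$$
For $z=T(x)$ and $d\in H$, we have $c_n(S_nz,z+d)=\psi_z^n(d)\le|d|^2/(2a)$, and $\psi_z^n(d)\to\psi_z(d)$. The functions $\psi_z$ and $\vp_x$ vanish at $0$ together with their gradients, and these gradients are inverse to each other. So they are Legendre transforms of each other, that is, $\psi_z(d)=c(x,z+d)$. By dominated convergence,
\begin{equation}\label{rec}
\EE\,c_n(S_nTX,Y)\to\EE\,c(X,Y)
\end{equation}
for every coupling $(X,Y)$ of $\mu$ and $\nu$ with finite cost.

Let $\Pi_n$ be the law of $(x,T_n'x)$ under $\mu$. The Brenier coupling minimizes the integral of $c_n$, and $S_nTX$ has law $\mu_n$. So (\ref{rec}) gives
$$
\limsup_n\int c_n\,d\Pi_n\le\int c(x,T'x)\,d\mu .
$$
The sequence $(\Pi_n)$ is tight on $\Omega\times E$, and any limit point $\Pi$ is a coupling of $\mu$ and $\nu$. Let $\tilde c$ be obtained by restricting the supremum in (\ref{cost}) to a finite set containing $0$ and truncating at a finite level. Then $\tilde c$ is bounded and continuous. For large $n$ we have $c_n(x,y)\ge\tilde c(x,y)-\eps_n(x)$, where $\eps_n\to0$ pointwise and boundedly. Hence $\int\tilde c\,d\Pi\le\int c(x,T'x)\,d\mu$. Letting $\tilde c$ increase to $c$, we see that $\Pi$ is the minimizer, so $\Pi_n$ converges to the law of $(x,T'x)$. For $n\ge i$, the $i$-th coordinates of $T_n'$ and $T'$ have the same square integrable law. They therefore converge weakly in $L^2(\mu)$ with constant norm, hence strongly.
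\end{proof}

\noindent
The quadratic cost of every coupling may be infinite, but differences of costs still make sense, and they are measured by $c$:

\begin{proposition}\label{opt}
In Theorem \ref{pert} take $\mu'=\mu$. Let $(X,Y)$ be a coupling of $\mu$ and $\nu$, put $Y^*=T'(X)$, and assume that $\sum_i\|Y_i-Y_i^*\|_{L^2}<\infty$. Then
$$
\lim_{m\to\infty}\Big(\EE|\pi_m(X-Y)|^2-\EE|\pi_m(X-Y^*)|^2\Big)=2\,\EE\,c(X,Y)-2\,\EE\,c(X,Y^*),
$$
and this is strictly positive unless $Y=Y^*$ almost surely.
\end{proposition}

\begin{proof}
We have $\EE|Y-Y^*|^2<\infty$, so both costs are finite. Since $Y$ and $Y^*$ have the same law, the bracket on the left equals $2\sum_{i\le m}\EE[X_i(Y_i^*-Y_i)]$. For the same reason,
$$
\EE\,c_n(S_nTX,Y)-\EE\,c_n(S_nTX,Y^*)=\sum_{i\le n}\EE\big[S_n^i(TX)(Y_i^*-Y_i)\big].
$$
As $Y_i^*-Y_i$ is centered, (\ref{PT}) bounds the $i$-th term by $\al_0^{-1/2}\|Y_i^*-Y_i\|_{L^2}$ in absolute value. This term converges to $\EE[X_i(Y_i^*-Y_i)]$. The identity follows from (\ref{rec}) and dominated convergence, and the last claim from the uniqueness in Theorem \ref{pert}.
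\end{proof}

\section{The case of the Wiener measure}
\noindent
Let $\gamma$ be the standard Gaussian measure on $E$. It is $(1,1)$-pinched and its Cameron--Martin space is $H$. We denote by $\DD_{2,k}$ its Sobolev spaces, and by $\delta$ the divergence, that is, the adjoint of the Sobolev derivative $\nabla$.

\subsection{Caffarelli's theorem for singular targets}

\begin{corollary}\label{wiener}
Let $\nu$ be an $\al$-s.l.c.\ probability on $E$.
\begin{enumerate}
\item If $\nu$ is at finite distance $d_H$ from some pinched measure, then $\nu=T\gamma$ for an $H$-cyclically monotone map $T$ such that, for almost all $x$ and all $h\in H$,
$$
|T(x+h)-T(x)|\le\al^{-1/2}|h| .
$$
\item Without any further hypothesis, for each $t>0$ the Ornstein--Uhlenbeck regularization of $\nu$ in Example \ref{ou} is the image of $\gamma$ under an almost surely invertible, $H$-cyclically monotone map $T$ such that, for almost all $x$ and all $h\in H$,
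$$
\beta_t^{-1/2}|h|\le|T(x+h)-T(x)|\le\al_t^{-1/2}|h| .
$$
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case, by Theorem \ref{pert}, a subsequence of the Brenier maps from $\gamma_n$ to $\nu_n$ converges almost surely to an $H$-cyclically monotone transport. These maps are $\al^{-1/2}$-Lipschitz, and the bound passes to the limit as in the proof of Theorem \ref{main}. The second claim is Theorem \ref{main} applied to Example \ref{ou}.
\end{proof}

\subsection{Regularity and the Monge--Amp\`ere equation}
For a singular target, the terms of the equation $V(T)=\frac12|x|^2-\log\det\nabla T+\text{const}$ have in general no meaning. Its derivative along $(\nabla T)^{-1}h$ does survive. For finitely supported $h$, let $v^h=\lim_n\partial_hV_n$ be given by Lemma \ref{hess}; thus $-v^h$ is the logarithmic derivative of $\rho$ along $h$.

\begin{proposition}
Let $\rho$ be $(\al,\beta)$-pinched, and let $T$ be a limit map from $\gamma$ to $\rho$ as in Theorem \ref{main}. Then $T^i\in\DD_{2,2}$ and $\int|\nabla^2T^i|^2d\gamma\le1/\al$ for every $i$. The formula $Ae_i=\nabla T^i$ defines almost surely a symmetric operator with $\beta^{-1/2}I\le A\le\al^{-1/2}I$. For each finitely supported $h$, the field $A^{-1}h$ belongs to the domain of $\delta$, and
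$$
\delta(A^{-1}h)=v^h\circ T .
$$
\end{proposition}

\begin{proof}
We first recall a finite dimensional estimate of Kolesnikov \cite{Kol1}. For smooth $V$ and $U''=I$, equation (\ref{ric}) gives $Q_{ii}\le1+LA_{ii}$. Integrate this against $\chi_R=\chi(\cdot/R)$, where $\chi$ is a smooth cutoff equal to one on the unit ball, and use the symmetry of $L$. The function $A_{ii}$ is bounded, while $L\chi_R$ is bounded uniformly in $R\ge1$ and vanishes for $|x|<R$. Hence $\int Q_{ii}\,d\gamma\le1$. Since $A\le\al^{-1/2}I$, we have $Q_{ii}\ge\al|\partial_iA|^2$. After mollifying $V_n$ as in Theorem \ref{comm}, we conclude that $\int|\nabla^2T_n^i|^2d\gamma\le1/\al$.

Thus $(T_n^i)$ is bounded in $\DD_{2,2}$ and converges in $L^2(\gamma)$, which gives the first claim. By interpolation it converges in $\DD_{2,1}$. Along a further subsequence, the operators $A_n=\nabla^2\Phi_n+\al^{-1/2}\pi_n^\bot$ therefore converge strongly to $A$, almost surely. They lie between $\beta^{-1/2}I$ and $\al^{-1/2}I$. So does $A$, and $A_n^{-1}h\to A^{-1}h$ in $L^2(\gamma;H)$.

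For $h\in H_n$ and $g\in C_c^\infty(\R^n)$,
$$
\int\la\nabla g,A_n^{-1}h\ra\,d\gamma=\int\partial_h(g\circ S_n)\,d\rho=\int g\,(\partial_hV_n)\circ T_n\,d\gamma ,
$$
that is, $\delta(A_n^{-1}h)=(\partial_hV_n)\circ T_n$. For fixed $m$, the function $\partial_hV_m$ is Lipschitz, so $(\partial_hV_m)\circ T_n\to(\partial_hV_m)\circ T$ in $L^2(\gamma)$. Besides, for $n\ge m$,
$$
\|(\partial_hV_n-\partial_hV_m)\circ T_n\|_{L^2(\gamma)}=\|\partial_hV_n-\partial_hV_m\|_{L^2(\rho)},
$$
which is small for large $m$ by Lemma \ref{hess}. Hence $(\partial_hV_n)\circ T_n\to v^h\circ T$ in $L^2(\gamma)$, and the claim follows since $\delta$ is closed.
\end{proof}

\end{document}
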